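\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Sharp Sparsity Bounds for Algebraic Multigrid Coarse Spaces for Planar Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how sparse a coarse space for a planar eigenvalue problem can be, in the worst case, if it is to replace a space of eigenvectors. Let $n$ and $n_c$ be the numbers of fine and coarse unknowns. For every symmetric positive definite pencil with a planar graph, $O(\min\{n_c,n/n_c\})$ prolongation entries per row suffice to match the Aubin--Nitsche constant of the first $\lfloor n_c/2\rfloor$ eigenvectors. This order is necessary, whatever the sparsity pattern, for the Laplacian with linear elements on suitably degenerate triangulations of a square. On a uniform mesh, we construct anisotropic diffusion coefficients of polynomially bounded contrast for which sparse coarse spaces give almost no improvement in the worst-case convergence factor of the inverse power method for $k$ eigenpairs. This holds for all prolongations with at most $ckn$ nonzero entries when $\max\{k,n_c\}\le cn/k$, where $c>0$ is an absolute constant.
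\end{abstract}

\section{Introduction}
Discretized differential operators lead to eigenvalue problems of very high dimension, of which usually only the lowest eigenpairs are wanted. Most solvers project the problem onto a small subspace. Multigrid methods supply such a subspace in the form of a coarse space, whose main attraction is that it can be stored as a sparse prolongation matrix.

He, Hong, Xie, Yue and You \cite{HHXYY} analyzed an inverse power method in which the current approximations are enriched by a fixed coarse space $\K$. Their convergence factor is proportional to an algebraic Aubin--Nitsche constant $\eta_\K$. Dang, Wang, Xie and Zhou \cite{DWXZ} later improved this dependence to $\eta_\K^2$. For the algebraic multigrid (AMG) method, it is shown in \cite[Section 6]{HHXYY} that the span of the first $n_c$ eigenvectors satisfies
\begin{equation}\label{ideal}
\eta_\K^2\le 1/\lambda_{n_c+1}.
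\end{equation}
Two design criteria are drawn there from this estimate: the coarse space should approximate the low eigenvectors, and it should have a sparse representation. It is also suggested that a suitable AMG coarse space meets both. The question of this paper is how far (\ref{ideal}), and the acceleration that comes with it, can be extended to sparse coarse spaces.

For linear systems, the optimality of eigenvector coarse spaces is well understood \cite{BCKFH,XZ}, and \cite{XZ} gives a two-level theory of sparse coarse spaces for M-matrices and related matrices. Anisotropic diffusion that is not aligned with the mesh is known to be difficult in practice \cite{BBKL,MOSS}, but that evidence concerns particular algorithms. Recently, Ye \cite{Ye} proved a lower bound for multiscale spaces under restrictions on both the supports of the basis functions and the information about the coefficient used to build them. We know of no earlier lower bound for finite element matrices in which only the numbers of columns and nonzero entries of the prolongation are restricted.

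We prove such bounds here. Let the prolongation have $n$ rows, $n_c$ columns and on average at most $s$ nonzero entries per row. For planar problems there is a threshold at
\[
s\asymp\min\{n_c,\ n/n_c\}.
\]
Above it, (\ref{ideal}) can always be achieved with $n_c$ replaced by $\lfloor n_c/2\rfloor$ (Theorem \ref{thm:upper}). Below it, this fails by an arbitrarily large factor for the Laplacian on certain meshes that are not shape regular. On these meshes no sparse space is appreciably better than the span of $32s$ eigenvectors (Theorem \ref{thm:laplace}). The obstruction also affects the iteration itself. Suppose $k\ge3000s$ and $n\ge3000k\max\{k,n_c\}$. For a strongly anisotropic coefficient on a uniform mesh, the worst-case convergence factor for $k$ eigenpairs is then almost the same with any sparse coarse space as with none (Theorem \ref{thm:uniform}).

Several ideas come from other subjects. Counting arguments show that a generic subspace lies in no small sparsely generated space. This belongs to the theory of matrix rigidity and outer dimension \cite{DGW,PP,Valiant}, and counting by sign patterns goes back to \cite{AFR,Warren}. Our main task is to realize such subspaces as low eigenspaces of scalar finite element problems. For the Laplacian we use corner cutting and Neville elimination \cite{GP,GM}. On the uniform mesh we encode a linear circuit in the coefficient, in the spirit of the reductions of Kyng and Zhang \cite{KZ} for trusses, with an affine version of the planar crossover \cite{McColl}. The eigenvalues are prescribed by the stability argument of Colin de Verdi\`ere \cite{CdV}. The upper bound combines component mode synthesis \cite{BL,CB} with planar separators.

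Section 2 fixes the notation and recalls the algorithm. Section 3 gives two general lower estimates. The examples for the Laplacian and for the uniform mesh are built in Sections 4 and 5. Section 6 contains the matching sparse construction, and Section 7 discusses the scope of the results.

\section{Subspace projection method with a sparse coarse space}
Let $A,M\in\R^{n\times n}$ be symmetric positive definite, and consider
\begin{equation}\label{evp}
Au=\lambda Mu.
\end{equation}
We write $(x,y)_A=x^TAy$ and $(x,y)_M=x^TMy$, with norms $\|\cdot\|_A$ and $\|\cdot\|_M$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The eigenvalues are $\lambda_1\le\dots\le\lambda_n$, with $A$-orthonormal eigenvectors $u_i$. Set
\[
\mu_i=1/\lambda_i,\qquad T=A^{-1}M,\qquad U_j=\spn\{u_1,\dots,u_j\}.
\]
The spectral projection $\Pi_j$ onto $U_j$ is orthogonal in both inner products. For a subspace $\K$, the $A$-orthogonal and $M$-orthogonal projections onto it are $\mathcal P_\K$ and $\mathcal R_\K$. Since $(Tg,e)_A=(g,e)_M$, the constant of \cite{HHXYY} satisfies
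\begin{equation}\label{eta}
\eta_\K:=\sup_{\|g\|_M=1}\|(I-\mathcal P_\K)Tg\|_A
=\max\{\|e\|_M:\ e\perp_A\K,\ \|e\|_A\le1\}.
\end{equation}
In particular, $\eta_{\{0\}}^2=1/\lambda_1$ and $\eta_{U_j}^2=1/\lambda_{j+1}$.

In our examples, $A$ and $M$ are the stiffness and mass matrices of continuous linear elements for
\begin{equation}\label{pde}
-\nabla\cdot(\mathbf a\nabla u)=\lambda u\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
on a conforming triangulation with $n$ interior vertices. The tensor $\mathbf a$ is symmetric positive definite and constant on each triangle. Its \emph{contrast} is the ratio of its largest to its smallest eigenvalue over all of $\Omega$.

\begin{definition}[Sparse coarse space]
For positive integers $n_c$ and $s$, the class $\mathcal S(n_c,s)$ consists of all spaces $\K=\ran P$, where $P\in\R^{n\times n_c}$ has at most $sn$ nonzero entries.
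\end{definition}

The positions and values of these entries may depend on $A$ and $M$ in any way. No locality or stability of the basis is assumed.

The following is Algorithm 4.1 of \cite{HHXYY}, written in terms of subspaces.

\begin{algorithm}[Inverse power method on a subspace]\label{alg}
Let $X^{(\ell)}$ be a $k$-dimensional approximation of $U_k$.
\begin{enumerate}
\item Compute the span $\widetilde X$ of the first $k$ Ritz vectors of (\ref{evp}) in $\K+X^{(\ell)}$.
\item Set $X^{(\ell+1)}=T\widetilde X$.
\end{enumerate}
\end{algorithm}

The error estimated in \cite[Theorem 4.1]{HHXYY} is
\[
\err_\ell=\Big(\sum_{i=1}^k\|u_i-\mathcal P_{X^{(\ell)}}u_i\|_A^2\Big)^{1/2}.
\]
For $\K=\{0\}$ the algorithm is ordinary inverse subspace iteration, with asymptotic factor $\lambda_k/\lambda_{k+1}$.

\section{Lower estimates for a given coarse space}
This section contains two tools. The first shows that, before a large spectral gap, even a small component of a low eigenspace missed by $\K$ makes $\eta_\K$ large.

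\begin{lemma}\label{lem:eta}
Let $1\le j\le m<n$. Suppose that $f\perp_M\K$, $\|f\|_M=1$, $\Pi_mf\in U_j$ and $\|\Pi_mf\|_M\ge\varepsilon>0$. Then
\[
\eta_\K^2\ge\mu_j-\mu_{m+1}/\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
The vector $e=Tf$ is $A$-orthogonal to $\K$. Let $f_i$ be the component of $f$ along $u_i$, and put $a=\sum_{i\le j}\mu_i\|f_i\|_M^2\ge\mu_j\varepsilon^2$. Then
\[
\|e\|_M^2=\sum_i\mu_i^2\|f_i\|_M^2\ge\mu_ja,\qquad
\|e\|_A^2=\sum_i\mu_i\|f_i\|_M^2\le a+\mu_{m+1}.
\]
By (\ref{eta}), $\eta_\K^2\ge\mu_j(1-\mu_{m+1}/a)\ge\mu_j-\mu_{m+1}/\varepsilon^2$.
\end{proof}

The second tool passes from $\eta$ to the actual iterates.

\begin{lemma}\label{lem:rate}
Assume that $\lambda_1=\dots=\lambda_k<\lambda_{k+1}$, that $U_k\not\subset\K$, and that $r_0:=\lambda_1\eta_{\K+U_k}^2>0$. Then there are starting spaces with arbitrarily small $\err_0>0$ for which Algorithm \ref{alg} gives
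\[
\err_\ell\ge\tfrac12\,r_0^\ell\,\err_0\qquad\text{for all }\ell\ge0.
\]
\end{lemma}
\begin{proof}
Scale $A$ so that $\lambda_1=1$. The error does not depend on the $A$-orthonormal basis of $U_k$. We choose this basis so that $\K\cap U_k\subset U_{k-1}$, and write $u=u_k$. Let $Y=\ran(I-\Pi_k)$ and $\K'=(I-\Pi_k)\K$. Since $u\notin\K+U_{k-1}$, there is a linear functional $\varphi$ on $\K'$ with
\[
\K+U_{k-1}=U_{k-1}\oplus\{w+\varphi(w)u:\ w\in\K'\}.
\]
The matrix $D=A-M$ defines an inner product on $Y$. Let $Q$ be the $D$-orthogonal projection of $Y$ onto $\K'$.

Suppose that $X^{(\ell)}=U_{k-1}\oplus\spn\{u+e\}$ with a small $e\in Y$. Then $\K+X^{(\ell)}$ is the sum of $U_{k-1}$ and the space
\[
\spn\{u+e\}\oplus\{w-\varphi(w)e:\ w\in\K'\},
\]
which is orthogonal to $U_{k-1}$ in both inner products and depends smoothly on $e$. At $e=0$ its lowest Ritz value is $1$ and is simple. Its lowest Ritz pair therefore has the form
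\[
\widetilde\lambda=1+O(|e|),\qquad \widetilde u=u+e+w-\varphi(w)e,\qquad w\in\K',\quad w=O(|e|).
\]
Testing the Ritz equation with $w'-\varphi(w')e\in Y$ gives $(e+w,w')_D=O(|e|^2|w'|)$ for all $w'\in\K'$. Hence $X^{(\ell+1)}=U_{k-1}\oplus\spn\{u+e^+\}$, where
\begin{equation}\label{lin}
e^+=Ge+O(|e|^2),\qquad G=T(I-Q).
\end{equation}

The operator $G$ is selfadjoint and nonnegative in the inner product $(T^{-1}\cdot,\cdot)_D$ on $Y$. Its largest eigenvalue is that of $(I-Q)T(I-Q)$, namely
\[
r=\max_{0\ne y\in Y,\ y\perp_D\K'}\frac{(Ty,y)_D}{(y,y)_D}\le\mu_{k+1}<1.
\]
Let $g=\sum_{i>k}c_iu_i$ attain the maximum in (\ref{eta}) for $\K+U_k$, so that $\sum c_i^2=1$ and $\sum\mu_ic_i^2=r_0$. The vector $y=(I-T)^{-1}g\in Y$ satisfies $Dy=Ag$, and so $y\perp_D\K'$. By the Cauchy--Schwarz inequality,
\[
r\ge1-\Big(\sum_{i>k}\frac{c_i^2}{1-\mu_i}\Big)^{-1}\ge1-\sum_{i>k}c_i^2(1-\mu_i)=r_0 .
\]

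Start from an eigenvector $e_0$ of $G$ for $r$ with small norm $\tau$, measured in the inner product in which $G$ is selfadjoint. Since $\sum_\ell r^\ell<\infty$, induction with (\ref{lin}) shows that $e_\ell$ has norm at most $2r^\ell\tau$. Summing the remainders in (\ref{lin}) then gives
\[
e_\ell=r^\ell e_0+O\Big(\sum_{i<\ell}r^{\ell-1-i}r^{2i}\tau^2\Big)=r^\ell\big(e_0+O(\tau^2)\big)
\]
uniformly in $\ell$. The assertion follows from $\err_\ell^2=\|e_\ell\|_A^2/(1+\|e_\ell\|_A^2)$.
\end{proof}

\section{Lower bound for the Laplace eigenvalue problem}
In this section $\mathbf a=I$, which is the model problem of \cite{HHXYY}. We assume
\begin{equation}\label{below}
64s\le\min\{n_c,\ n/n_c\}.
\end{equation}
Put $m=16s$ and write $n=m(N+1)+1+q$ with $0\le q<m$.

The mesh will be built from the following recurrence. For parameters $\alpha=(\alpha_{\ell,i})\in(0,1)^{N\times m}$, define row vectors $y_{\ell,i}\in\R^m$ by
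\begin{equation}\label{rec}
y_{\ell,i}=(1-\alpha_{\ell,i})y_{\ell-1,i}+\alpha_{\ell,i}y_{\ell-1,i+1},\qquad 1\le\ell\le N,\quad1\le i\le m.
\end{equation}
Here $y_{0,i}$ is the $i$-th unit vector and $y_{\ell,m+1}=0$. Let $Y_i(\alpha)\in\R^{N\times m}$ have the rows $y_{1,i},\dots,y_{N,i}$.

\begin{lemma}\label{lem:generic}
There is an $\alpha$ such that each $Y_i(\alpha)$ with $i\le m/2$ has positive distance from the set
\[
\mathcal W=\{P'V:\ P'\in\R^{N\times n_c}\text{ has at most }n/8\text{ nonzero entries},\ V\in\R^{n_c\times m}\}.
\]
\end{lemma}
\begin{proof}
We use two facts on semialgebraic sets \cite[Section 2.8]{BCR}: a semialgebraic map does not increase dimension, and Zariski closure preserves it. The set $\mathcal W$ is a finite union of polynomial images. By (\ref{below}), its Zariski closure $\overline{\mathcal W}$ has dimension at most $n/8+n_cm\le3n/8$.

By (\ref{rec}), the first $i-1$ coordinates of $y_{\ell,i}$ vanish and the $i$-th is $\prod_{\ell'\le\ell}(1-\alpha_{\ell',i})>0$. Thus $1-\alpha_{\ell,i}$ is the ratio of the $i$-th coordinates of $y_{\ell,i}$ and $y_{\ell-1,i}$. Once it is known, (\ref{rec}) can be solved for $y_{\ell-1,i+1}$. Repeating this step, with the loss of one row each time, we recover from $Y_i(\alpha)$ by rational operations all $\alpha_{\ell,i'}$ with $i'\ge i$ and $\ell\le N-m$.

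We have $mN\ge n-2m$, and (\ref{below}) gives $m^2\le n/16$. For $i\le m/2$, the image of $Y_i$ therefore has dimension at least
\[
\frac m2(N-m)\ge\frac n2-m^2\ge\frac{7n}{16}>\frac{3n}8 .
\]
Since $Y_i$ is a polynomial map, $Y_i^{-1}(\overline{\mathcal W})$ is a proper algebraic subset of $\R^{N\times m}$. Any $\alpha\in(0,1)^{N\times m}$ outside these finitely many null sets has the required property.
\end{proof}

\begin{theorem}\label{thm:laplace}
Assume (\ref{below}) and let $0<\theta<1$. There are a triangulation of $\Omega$ with $n$ interior vertices and an index $j\le32s$ such that the discrete Laplace eigenvalue problem satisfies $\lambda_j\le\theta\lambda_{j+1}$ and
\begin{equation}\label{lowlap}
\eta_\K^2\ge\frac{1-\theta}{\lambda_j}\ge\frac{1-\theta}{\theta}\cdot\frac1{\lambda_{\lfloor n_c/2\rfloor+1}}
\qquad\text{for all }\K\in\mathcal S(n_c,s).
\end{equation}
\end{theorem}
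\begin{proof}
\emph{The mesh.} Fix $\alpha$ from Lemma \ref{lem:generic}. Take a strictly convex polygon $\Sigma_0$ inside $\Omega$ with consecutive vertices $p_{0,1},\dots,p_{0,m},p_*$, and put $p_{\ell,0}=p_{\ell,m+1}=p_*$ for all $\ell$. For $t\ge0$ and a point $o$, define
\[
b_{\ell,i}=(1-\alpha_{\ell,i})p_{\ell-1,i}+\alpha_{\ell,i}p_{\ell-1,i+1},\qquad
p_{\ell,i}=b_{\ell,i}+t(o-b_{\ell,i})
\]
for $1\le\ell\le N$ and $1\le i\le m$. Let $\Sigma_\ell$ be the polygon with vertices $p_{\ell,1},\dots,p_{\ell,m},p_*$.

For $t=0$ these polygons do not depend on $o$. Each $\Sigma_\ell$ is then strictly convex and arises from $\Sigma_{\ell-1}$ by cutting off the $m$ nondegenerate corner triangles $(p_{\ell,i-1},p_{\ell-1,i},p_{\ell,i})$. We fix $o$ in the interior of the innermost polygon for $t=0$.

For small $t>0$, the polygons remain strictly convex with $o$ in their interiors, and the corner triangles keep their orientation. The point $p_{\ell,i}$ now lies inside the triangle $(o,p_{\ell-1,i},p_{\ell-1,i+1})$. Hence $\Sigma_{\ell-1}$ is tiled, edge to edge, by $\Sigma_\ell$, the $m$ corner triangles, and the $m$ thin triangles $(p_{\ell-1,i},p_{\ell,i},p_{\ell-1,i+1})$.

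Triangulate $\Omega\setminus\Sigma_0$ without new vertices. Triangulate $\Sigma_N$ by the diagonals from $p_*$, and then split $q$ triangles in $\Sigma_N$ successively at their barycenters. The resulting mesh has $n$ interior vertices.

\emph{The spectrum.} In the rest of the proof, $c$ and $C$ are positive constants independent of $t$ and $\K$. Only the thin triangles degenerate as $t\to0$, and every vertex belongs to some other triangle. Hence $cI\le M\le CI$. For a finite element function $v$, put
\[
d_{\ell,i}(v)=v(p_{\ell,i})-(1-\alpha_{\ell,i})v(p_{\ell-1,i})-\alpha_{\ell,i}v(p_{\ell-1,i+1}).
\]
The corresponding thin triangle has area between $ct$ and $Ct$, and on it
\[
\nabla v\cdot(p_{\ell-1,i+1}-p_{\ell-1,i})=v(p_{\ell-1,i+1})-v(p_{\ell-1,i}),\qquad
\nabla v\cdot(o-b_{\ell,i})=d_{\ell,i}(v)/t .
\]
The two directions have linearly independent limits. Therefore
\[
\frac ct\sum_{\ell,i}d_{\ell,i}(v)^2\le\|v\|_A^2\le C|v|^2+\frac Ct\sum_{\ell,i}d_{\ell,i}(v)^2 .
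\]
The space $Z$ of nodal vectors with all $d_{\ell,i}(v)=0$ does not depend on $t$. Its dimension is $j=m+1+q\le32s$. The min-max principle, applied to $Z$ and to its Euclidean complement, gives
\begin{equation}\label{gap}
\mu_j\ge c,\qquad\mu_{j+1}\le Ct.
\end{equation}

\emph{The coarse space.} Let $z_1,\dots,z_m$ be the columns of the $n\times m$ matrix whose row at $p_{\ell,i}$ is $y_{\ell,i}$ for $0\le\ell\le N$, $1\le i\le m$, and whose other rows vanish. They lie in $Z$ by (\ref{rec}).

Let $\K=\ran P\in\mathcal S(n_c,s)$. For some $i\le m/2$, the rows of $P$ at $p_{1,i},\dots,p_{N,i}$ contain at most $2sn/m=n/8$ nonzero entries. Restricting to these rows and using Lemma \ref{lem:generic}, we find $z\in\{z_1,\dots,z_m\}$ with $\|z-\mathcal R_\K z\|_M\ge c$.

Let $f$ be the $M$-normalization of $z-\mathcal R_\K z$. Then $f\perp_M\K$ and $(f,z)_M\ge c$. Moreover, $\|z\|_M\le C$ and $\|z-\Pi_jz\|_M^2\le\mu_{j+1}\|z\|_A^2\le Ct$. It follows that $\|\Pi_jf\|_M\ge c$ for small $t$. Lemma \ref{lem:eta}, with both indices equal to $j$, yields $\eta_\K^2\ge\mu_j-Ct$.

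By (\ref{gap}), a sufficiently small $t$ gives $\lambda_j\le\theta\lambda_{j+1}$ and the first inequality in (\ref{lowlap}). The second holds because $j\le32s\le n_c/2$.
\end{proof}

\begin{remark}
The dense space $U_{j-1}$ has $\eta^2=1/\lambda_j$ and is described by fewer than $32sn$ numbers. So on these meshes, spreading $sn$ entries over as many as $n/(64s)$ columns achieves essentially nothing beyond what $32s$ dense columns achieve.
\end{remark}

\section{Lower bound for the inverse power method on a uniform mesh}
We now keep the mesh regular and vary the coefficient. This gives enough control of the spectrum to apply Lemma \ref{lem:rate}. In this section $C$ and the constants in $O(\cdot)$ are absolute.

Let $n=\nu^2$ and $h=1/(\nu+1)$. Divide $\Omega$ into squares of side $h$, and split each along its diagonal of slope $-1$. The element mass matrices give
\begin{equation}\label{mass}
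\tfrac14h^2I\le M\le h^2I.
\end{equation}
We assume
\begin{equation}\label{range}
k\ge3000s,\qquad n\ge3000k\max\{k,n_c\},
\end{equation}
and put $m=2k$, so that $6\le m\le\nu/20$. A \emph{run} is a set of $m$ consecutive interior nodes on a horizontal mesh line.

\begin{lemma}\label{lem:circuit}
There are $N\ge n/(50m)$ disjoint and mutually nonadjacent runs with the following property. Let the columns of $\chi\in\R^{n\times N}$ be their indicator vectors. For each $L\ge1$ and each $R\in\R^{N\times m}$ with $\max_i\sum_j|R_{ij}|\le1/2$, there is a tensor $\mathbf a$ of contrast at most $CL^7$, depending continuously on $R$, such that
\begin{equation}\label{inverse}
\|A^{-1}-\chi RR^T\chi^T\|\le Cn^4/L .
\end{equation}
\end{lemma}
\begin{proof}
An interior node $p$, its left neighbor $p'$ and its lower neighbor $p''$ span a mesh triangle $\Delta_p$. Given real numbers $\alpha_p$, define
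\[
(Bv)_p=v(p)-\alpha_pv(p')-(1-\alpha_p)v(p'')=h\,b_p\cdot\nabla v|_{\Delta_p},\qquad b_p=(\alpha_p,1-\alpha_p)^T.
\]
The matrix $B$ is unit triangular in lexicographic order. Solving $Bv=g$ means that each node takes an affine combination of the values to its left and below, and adds the source $g_p$. We choose the $\alpha_p$ so that this process computes $LRx$ from $m$ sources $x_1,\dots,x_m$. Unless stated otherwise, a node copies its left neighbor.

\emph{Tiles.} A tile is a $3\times3$ array of nodes $(a,b)$, where $a$ counts from the left and $b$ from below. The node $(1,2)$ copies the left input $\xi$ from its left neighbor. The node $(2,1)$ copies the lower input $\zeta$ from its lower neighbor. The node $(1,3)$ copies $\xi$ from below, $(3,1)$ copies $\zeta$ from the left, and $(2,2)$ takes the value $(\xi+\zeta)/2$.

The right output is the value at $(3,2)$, and the upper output is the value at $(2,3)$. With $\alpha_{(3,2)}=2\beta$ and $\alpha_{(2,3)}=2\beta'-1$, they equal
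\[
\beta\xi+(1-\beta)\zeta\qquad\text{and}\qquad\beta'\xi+(1-\beta')\zeta .
\]
We call this a tile of type $(\beta,\beta')$. Its outputs are the inputs of adjacent tiles. Type $(1,0)$ lets two signals cross.

\emph{Layout.} Starting from the left, form $\lfloor\nu/(5m)\rfloor$ vertical blocks of $4m+6$ mesh columns. Each block consists of $m+2$ columns of tiles, numbered $0,\dots,m+1$, followed by $m$ plain mesh columns. There are $\lfloor\nu/3\rfloor$ rows of tiles, starting at the bottom. The lowest $m+2$ of them, numbered $0,\dots,m+1$, form the bus.

For $1\le j\le m$, place the source $x_j$ at the node $(1,2)$ of the leftmost tile in bus row $j$. Put $x_0=x_{m+1}=0$. In every block, the bus tile in row $j$ and column $j$ has type $(1,1)$, and the other bus tiles have type $(1,0)$. Thus bus row $j$ carries $x_j$ through all blocks, and tile column $j$ of each block carries $x_j$ upward out of the bus.

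The tile rows above the bus, counted separately in each block, number
\[
N=\Big\lfloor\frac{\nu}{5m}\Big\rfloor\Big(\Big\lfloor\frac\nu3\Big\rfloor-m-2\Big)\ge\frac{\nu}{10m}\cdot\frac\nu5=\frac n{50m}.
\]
In the $i$-th of them, put $\tau_j=1-\sum_{l>j}R_{il}\in[1/2,3/2]$ and use the types
\[
(0,0),\quad(\tau_0/\tau_1,0),\ \dots,\ (\tau_{m-1}/\tau_m,0),\quad(L,0).
\]
All vertical signals pass unchanged. By induction, the right output of tile $j\le m$ is $\tau_j^{-1}\sum_{l\le j}R_{il}x_l$. The last tile is an amplifier with right output $L(Rx)_i$. Its output node and the next $m-1$ nodes to the right carry this value, and they form the $i$-th run. In the last plain column of each block, the nodes above the bus copy from below, so the runs end there.

Let $Z$ consist of the columns of $B^{-1}$ at the $m$ sources, and let $J$ consist of the other columns. The construction gives $Z=L\chi R+Z'$, where $Z'$ has entries $O(1)$.

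The entries of $J$ are $O(L)$. Indeed, a unit source in a tile changes its outputs by $O(1)$, except that the right output of an amplifier may change by $O(L)$. Outside the tiles, along the bus and along the tile columns, values are only copied. Along an upper tile row, every product of consecutive factors $\tau_{j-1}/\tau_j$ is at most $3$, and $\sum_j|1-\tau_{j-1}/\tau_j|\le1$. Finally, no signal is amplified twice. Consequently $\|Z'\|+\|\chi R\|\le Cn$ and $\|J\|\le CLn$.

\emph{The tensor.} Put $w_p=L^2$ at the $m$ sources and $w_p=L^4$ at all other nodes. Define
\[
\mathbf a=L^{-1}I+2w_pb_pb_p^T\ \text{ on }\Delta_p,\qquad \mathbf a=L^{-1}I\ \text{ on the remaining triangles}.
\]
Since $|b_p|\le CL$, the contrast is at most $CL^7$. The stiffness matrix is $A=A_1+L^{-1}A_0$, where $A_1=B^T\operatorname{diag}(w_p)B$ and $A_0$ is the five-point matrix, with $\|A_0\|\le8$. We have
\[
A_1^{-1}=L^{-2}ZZ^T+L^{-4}JJ^T=\chi RR^T\chi^T+O(n^2/L).
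\]
In particular, $\|A^{-1}\|\le\|A_1^{-1}\|\le Cn^2$. The identity $A_1^{-1}-A^{-1}=L^{-1}A_1^{-1}A_0A^{-1}$ now gives (\ref{inverse}).
\end{proof}

Next we choose the range of $R$. We use Warren's theorem \cite[Theorem 3]{Warren}: if $q\ge v$, then $q$ real polynomials of degree at most $2$ in $v$ variables take at most $(8eq/v)^v$ sign vectors in $\{-1,1\}^q$.

\begin{lemma}\label{lem:count}
There is a matrix $R_0\in\R^{N\times m}$ of rank $m$ with the following property. Put $Z_0=\ran(\chi R_0)$. For every $\K\in\mathcal S(n_c,s)$, the operator $(I-\mathcal R_\K)\mathcal R_{Z_0}$ has at least $k+1$ singular values larger than $n^{-3}/2$ in the $M$-inner product.
\end{lemma}
\begin{proof}
Consider the $n^{2Nk}$ matrices $R_0$ with entries in $\{1,\dots,n\}$. By the Schwartz--Zippel lemma applied to one $m\times m$ minor, the fraction with rank below $m$ is at most $m/n\le1/2$. We count the matrices of full rank for which the assertion fails.

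If it fails for $\K=\ran P$, then by (\ref{mass}) there is a $k$-dimensional subspace $X\subset\R^m$ such that $\chi R_0x$ is within Euclidean distance $n^{-3}|\chi R_0x|$ of $\K$ for all $x\in X$. By choosing a minor of maximal modulus, we obtain a basis matrix of $X$ with entries in $[-1,1]$ whose rows in some set $\mathcal J$ form the $k\times k$ identity. Let $G\in\R^{k\times k}$ consist of its other rows. Each basis vector $x$ satisfies $|\chi R_0x|\le mn^{3/2}\le n^2$, so its image is within distance $1/n$ of $\K$.

For one of the $m$ positions in a run, the $N$ rows of $P$ at that position form a matrix $P'$ with at most $\sigma=\lfloor sn/m\rfloor$ nonzero entries. Let $R'$ consist of the columns of $R_0$ in $\mathcal J$, and let $R''$ consist of the others. For some $V\in\R^{n_c\times k}$, the matrix $R'$ then differs from
\[
P'V-R''G
\]
by at most $1/n$ in each entry.

Fix $\mathcal J$, $R''$ and the positions of the entries of $P'$. There are at most $4^kn^{Nk}n^{2\sigma}$ choices. The entries of $P'V-R''G$ are polynomials of degree at most $2$ in at most
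\[
v=\sigma+n_ck+k^2\le n/1200\le Nk/12
\]
variables, where we used (\ref{range}) and $n\le100Nk$. The integer matrix $R'$ is determined by the signs of these entries minus $b+1/2$, for $b=1,\dots,n-1$. These signs are nonzero, and their number $Nk(n-1)$ lies between $v$ and $n^2$. By Warren's theorem, at most $(8en^2)^v\le n^{3v}$ matrices $R'$ occur.

The number of failing matrices of full rank is thus at most $n^{Nk+6v}\le n^{3Nk/2}$, which is less than half of all matrices.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $n=\nu^2$ satisfy (\ref{range}), and let $0<\rho,\theta<1$. There is a tensor $\mathbf a$ on the uniform mesh, of contrast at most $(n/(\theta\rho))^C$, such that
\begin{equation}\label{spec}
\lambda_1=\dots=\lambda_k=1,\qquad\lambda_{k+1}=\dots=\lambda_{2k}=\frac1\rho,\qquad\lambda_{2k+1}\ge\frac1{\theta\rho},
\end{equation}
and every $\K\in\mathcal S(n_c,s)$ satisfies
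\begin{equation}\label{lowuni}
\eta_\K^2\ge(1-\theta)/\lambda_1 .
\end{equation}
Moreover, for every such $\K$ there are starting spaces with arbitrarily small $\err_0>0$ for which Algorithm \ref{alg} gives
\begin{equation}\label{slow}
\err_\ell\ge\frac12\Big((1-\theta)\frac{\lambda_k}{\lambda_{k+1}}\Big)^\ell\err_0\qquad\text{for all }\ell\ge0.
\end{equation}
\end{theorem}
\begin{proof}
The runs are nonadjacent translates of one another. Hence $\chi^TM\chi=\gamma I$, and $1/\gamma\le Cn$ by (\ref{mass}). Let the columns of $Q_0$ be an orthonormal basis of $\ran R_0$. Then $W=\gamma^{-1/2}M^{1/2}\chi Q_0$ has orthonormal columns that span $M^{1/2}Z_0$.

Put $S_0=\operatorname{diag}(I_k,\rho I_k)$, and let $\mathcal B$ be the set of symmetric matrices $S$ with $\|S-S_0\|\le\rho/2$. For $S\in\mathcal B$, apply Lemma \ref{lem:circuit} with $R=n^{-1}Q_0S^{1/2}$, whose absolute row sums are at most $\sqrt{2m}/n\le1/2$. Multiply the tensor by $\gamma/n^2$, which does not change its contrast. The resulting matrix $H(S)=M^{1/2}A^{-1}M^{1/2}$ is continuous in $S$, has the eigenvalues $\mu_i$, and satisfies
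\[
\|H(S)-WSW^T\|\le\delta:=Cn^7/L .
\]

Suppose $\delta/\rho$ is small. By Weyl's inequality, $\mu_m\ge\rho/2-\delta$ and $\mu_{m+1}\le\delta$. The spectral projection $E(S)$ of $H(S)$ for its $m$ largest eigenvalues is therefore continuous in $S$, and the Davis--Kahan theorem gives $\|E(S)-WW^T\|\le C\delta/\rho$. Set
\[
W(S)=E(S)W\big(W^TE(S)W\big)^{-1/2},\qquad F(S)=W(S)^TH(S)W(S).
\]
The columns of $W(S)$ are an orthonormal basis of $\ran E(S)$. Thus $F(S)$ is continuous, has the eigenvalues $\mu_1,\dots,\mu_m$, and satisfies $\|F(S)-S\|\le C\delta/\rho$.

Put $\varepsilon=n^{-3}/4$ and $L=C'n^{13}/(\theta\rho^2)$. For a sufficiently large absolute constant $C'$, we have on all of $\mathcal B$
\begin{equation}\label{small}
\|F(S)-S\|\le\rho/2,\qquad\|E(S)-WW^T\|\le\varepsilon,\qquad\mu_{m+1}\le\theta\rho\varepsilon^2 .
\end{equation}
The map $S\mapsto S_0+S-F(S)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $F(S)=S_0$. The corresponding tensor satisfies (\ref{spec}) and the contrast bound.

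Now let $\K\in\mathcal S(n_c,s)$. The second estimate in (\ref{small}) says that $\Pi_m$ and $\mathcal R_{Z_0}$ differ by at most $\varepsilon$ in the $M$-operator norm. By Lemma \ref{lem:count}, $(I-\mathcal R_\K)\Pi_m$ has $k+1$ singular values of size at least $\varepsilon$. Their left singular vectors span a space $\mathcal F$ with
\[
\dim\mathcal F=k+1,\qquad\mathcal F\perp_M\K,\qquad\|\Pi_mf\|_M\ge\varepsilon\|f\|_M\quad(f\in\mathcal F).
\]

Choose an $M$-unit vector $f\in\mathcal F$ orthogonal to $u_{k+1},\dots,u_{2k}$. Lemma \ref{lem:eta} with $j=k$ and (\ref{small}) give (\ref{lowuni}). This $f$ is $M$-orthogonal to $\K$ but not to $U_k$, so $U_k\not\subset\K$.

Next choose an $M$-unit vector $f\in\mathcal F$ orthogonal to $U_k$. Lemma \ref{lem:eta} for $\K+U_k$ with $j=m$ gives $\eta_{\K+U_k}^2\ge(1-\theta)\rho$. Lemma \ref{lem:rate} now yields (\ref{slow}).
\end{proof}

\begin{remark}
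Up to the factor $1-\theta$, the bound (\ref{lowuni}) and the rate in (\ref{slow}) are those of $\K=\{0\}$. In contrast, for $n_c\ge2k$ the estimate (\ref{ideal}) would give $\lambda_1\eta_\K^2\le\theta\rho$. The restriction on $s$ in (\ref{range}) has the best possible order: for $s\ge k$ and $n_c\ge k$, the class $\mathcal S(n_c,s)$ contains $U_k$, with which the algorithm converges in one step.
\end{remark}

\section{A matching sparse coarse space}
This section shows that the order in (\ref{below}) cannot be improved. We use two results on planar graphs.
\begin{itemize}
\item (Lipton and Tarjan \cite{LT}.) Any vertex set $D$ can be split into two nonadjacent sets of size at most $2|D|/3$ by removing at most $\sqrt{8|D|}$ of its vertices.
\item (Frederickson's $r$-division \cite{Fred}.) There is an absolute constant $C_1\ge1$ with the following property. For $r\ge1$, one can remove at most $C_1n/\sqrt r$ of the $n$ vertices and partition the rest into mutually nonadjacent sets, each with at most $C_1r$ vertices and at most $C_1\sqrt r$ removed neighbors.
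\end{itemize}

\begin{theorem}\label{thm:upper}
Let $A$ and $M$ be symmetric positive definite, with all nonzero off-diagonal entries on the edges of one planar graph. For $1\le n_c<n$, there is a matrix $P\in\R^{n\times n_c}$ with at most $C\min\{n_c,n/n_c\}$ nonzero entries in each row such that $\K=\ran P$ satisfies
\begin{equation}\label{up}
\eta_\K^2\le1/\lambda_{\lfloor n_c/2\rfloor+1}.
\end{equation}
Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The space $U_{n_c}$ needs only $n_c$ entries per row, so it remains to achieve $Cn/n_c$. Put $\Lambda=\lambda_{\lfloor n_c/2\rfloor+1}$. For a vertex set $D$, take an orthogonal eigenbasis of the principal subpencil $(A_{DD},M_{DD})$. Its members with eigenvalue below $\Lambda$, extended by zero, are called the low modes of $D$. The low modes of mutually nonadjacent sets span a space on which the Rayleigh quotient is below $\Lambda$. Their total number is therefore at most $n_c/2$.

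Take an $r$-division with $\sqrt r=4C_1n/n_c$. It removes at most $n_c/4$ vertices. Put
\[
b_i=\sqrt{8C_1r(2/3)^i},\qquad b=\sum_{i\ge0}b_i\le Cn/n_c .
\]
Whenever a set has more than $2b$ low modes, split it by the Lipton--Tarjan theorem, and continue until no such set remains. The sets at depth $i$ are mutually nonadjacent, so at most $n_c/(4b)$ of them are split. Each of these splits removes at most $b_i$ vertices. Hence the set $\Gamma$ of all removed vertices has size at most $n_c/4+n_c/4$. Each final set has at most $2b$ low modes and at most $C_1\sqrt r+b$ neighbors in $\Gamma$.

As columns of $P$, take the low modes of the final sets and the discrete harmonic extensions of the unit vectors on $\Gamma$. Here $v$ is discrete harmonic if $(Av)_p=0$ for $p\notin\Gamma$. There are at most $n_c$ such columns, and we fill up with zero columns. The extension from a vertex of $\Gamma$ vanishes on all final sets not adjacent to it. So every row has at most $C_1\sqrt r+3b\le Cn/n_c$ nonzero entries.

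If $e\perp_A\K$, then $e$ is $A$-orthogonal to all discrete harmonic vectors and hence vanishes on $\Gamma$. Its restriction $e_D$ to each final set is orthogonal to the low modes of that set. Thus
\[
\|e\|_A^2=\sum_D\|e_D\|_A^2\ge\Lambda\sum_D\|e_D\|_M^2=\Lambda\|e\|_M^2,
\]
and (\ref{up}) follows from (\ref{eta}).
\end{proof}

\begin{theorem}
For $1\le n_c<n$, let $s_*(n,n_c)$ be the least positive integer $s$ with the following property: for the Laplacian on every triangulation of $\Omega$ with $n$ interior vertices, some $\K\in\mathcal S(n_c,s)$ satisfies (\ref{up}). Then
\[
\tfrac1{64}\min\{n_c,n/n_c\}<s_*(n,n_c)\le C\min\{n_c,n/n_c\}.
\]
The same bounds hold if the right-hand side of (\ref{up}) is multiplied by any factor that is at least $1$ and depends only on $n$ and $n_c$.
\end{theorem}
\begin{proof}
The graph of a triangulation is planar, so Theorem \ref{thm:upper} gives the upper bound. Theorem \ref{thm:laplace}, with $\theta$ small enough, excludes every $s$ that satisfies (\ref{below}).
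\end{proof}

\section{Concluding remarks}
For planar eigenvalue problems, the two criteria for an AMG coarse space in \cite{HHXYY} can be guaranteed together, in the sense of (\ref{up}), exactly when the prolongation may have of order $\min\{n_c,n/n_c\}$ entries per row. The worst case is $n_c\asymp\sqrt n$, where of order $n^{3/2}$ entries are needed and the prolongation is essentially dense. In the range (\ref{range}), the inverse power method itself can lose almost all benefit from the coarse space.

These are worst-case results, and they do not conflict with the geometric multigrid estimates of \cite{DWXZ,HHXYY}. The meshes of Section 4 are not shape regular. The coefficients of Section 5 vary on the mesh scale, and the exponent in their contrast bound is large. For a multilevel hierarchy, the lower bounds apply to the composite prolongation and do not bound the number of entries in its factors. The sharp dependence on a prescribed contrast, and the threshold for three-dimensional meshes, are not determined here.

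\end{document}
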